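# Input–Output Dissipativity of Detectable Analytic Systems: Quadratic Storage Functions Suffice up to Any Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dissipativity of a linear system can be certified without its state, by a quadratic form in finitely many past inputs and outputs. We prove that the same certificates are necessary and sufficient for nonlinear systems, up to an arbitrarily small margin $\epsilon$ in the quadratic supply rate. The system evolves in discrete time on a compact region, is zero-state detectable, and is real analytic near an equilibrium with a stabilizable and detectable linearization. It need not be stable or observable, and its storage function need be continuous only at the equilibrium. If some storage function is quadratically bounded, $O(1/\epsilon)$ past samples suffice. This order is optimal in the worst case, even among non-quadratic certificates. The equivalence fails for $C^\infty$ systems. Under the same assumptions and margin, we also prove that the linear–radial kernel inequality of Ye and Tang is necessary for dissipativity. Finally, a convex program learns the input–output certificate from $n$ independent noise-free records, with violation probability $O(\log n/n)$ at a fixed margin.

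## I. INTRODUCTION

A system is dissipative when some nonnegative storage function never increases by more than the supply delivered through the inputs and outputs [1], [2]. The property concerns external signals, while its certificate is a function of the internal state. For linear systems, behavioral theory removes this mismatch. The storage function can be taken as a quadratic differential or difference form in the external signals [3], [4], and it can therefore be computed from input–output data [5], [6].

For nonlinear systems, data-driven methods are *trajectory-based, state-based, or embedding-based*. Trajectory-based methods [7] test the accumulated supply in finite experiments. As LoCicero et al. [8] point out, such methods commonly assume that one long horizon represents all horizons. State-based methods [9], [10] produce storage functions, but need state measurements. Embedding-based methods for output feedback [11], [12] replace the state by past inputs and outputs, assuming that these determine the state uniquely.

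The starting point of this paper is the work of Ye and Tang [10], who write the storage function as a kernel quadratic form and obtain a linear operator inequality sufficient for dissipativity. They leave two questions open: whether the inequality is *necessary* [10, Remark 3], and whether the analysis can be done *from input–output data alone* [10, §VI]. We answer both, up to an arbitrarily small margin $\epsilon$, for quadratic supply rates and the systems in Assumption 1. These are zero-state detectable systems on a compact region that are analytic near the origin and have a stabilizable and detectable linearization. Our results are the following.

1. Dissipativity is equivalent to the existence of a *quadratic* storage function of finitely many past inputs and outputs. It is also equivalent to the feasibility of the inequality in [10] with an operator of rank at most the state dimension (Theorem 2). In particular, linear inequalities on input–output windows give upper bounds that converge to the nonlinear $\ell^2$-gain.
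2. If a state storage function is quadratically bounded, a memory of $O(1/\epsilon)$ suffices (Theorem 1). For a scalar polynomial system, no function of the past, quadratic or otherwise, achieves a smaller order.
3. The certificate can be learned from independent noise-free windows at a rate whose exponent does not depend on the state dimension. Under full-support sampling, it is valid on *all* trajectories with probability tending to one (Theorem 3).

The main obstacle is that a state can be much larger than the signals it has produced. We must show that such a state cannot hide much extractable energy. We do so by letting the Koopman operator act on the ideal generated by the future outputs, and proving that it is stable on a finite-dimensional quotient of this ideal.

Several ingredients have precedents. Finite generation of observation ideals goes back to Sontag [13], and bounding a sequence of analytic functions by its first members is the idea behind Bautin ideals [14]. Our averaging over starting times is related to finite-step Lyapunov constructions [15], and finite-memory certificates are known to be lossless for switched linear systems [16]. The separation argument in §III-C follows the duality between auxiliary functions and invariant measures [17]. Earlier converse results concern the smoothing of storage functions [18], sum-of-squares Lyapunov functions [19], and piecewise affine storage functions [20]. All of these are functions of the state.

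Preliminary estimates are collected in §II. The equivalence is proved in §III and applied to data in §IV. The cases in §V show its limits, and §VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, and $\|w\|^2=\sum_{t=0}^{T-1}|w_t|^2$ for a signal. A Schur matrix has spectral radius below $1$. We write $a_+=\max\{a,0\}$, and $g\times g$ for the rank-one operator $\langle g,\cdot\rangle g$. The constant $c$ may change between occurrences, but never depends on the trajectory or its length.

## II. PRELIMINARIES

We study the system
$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t), \tag{1}$$
and write $z=(x,u)$ and $w=(y,u)$. The state region $\mathbb X\subset\mathbb R^{d_x}$ is compact. The admissible pairs form a compact set $\mathbb D\subset\mathbb X\times\mathbb R^{d_u}$ that is a neighborhood of the origin in $\mathbb R^{d_x+d_u}$, for example $\mathbb D=\mathbb X\times\mathbb U$. The maps $f:\mathbb D\to\mathbb X$ and $h:\mathbb D\to\mathbb R^{d_y}$ are continuous and vanish at the origin.

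A *trajectory* on $[a,b)$ is a solution of (1) with $z_t\in\mathbb D$ for $a\le t<b$. It is *from rest* if $x_a=0$. The following is assumed throughout §II–§IV.

**Assumption 1.**

- (i) $f$ and $h$ are real analytic near the origin.
- (ii) The linearization $(A,B,C,D)$ at the origin is stabilizable and detectable.
- (iii) Every trajectory on $[0,\infty)$ with $w\equiv0$ tends to the origin.

Away from the origin only continuity is required, so saturations are allowed. By compactness, $|f(z)|+|h(z)|\le c|z|$ on $\mathbb D$.

### A. Dissipativity

The supply rate $s(w)$ is any quadratic form. Its relaxation by a *margin* $\epsilon$ is
$$s_\epsilon(w)=s(w)+\epsilon|w|^2 .$$

**Definition 1.** The system is *dissipative* with respect to $s$ if there is a *storage function* $v:\mathbb X\to[0,\infty)$, continuous at the origin with $v(0)=0$, such that
$$v(f(z))-v(x)\le s(h(z),u),\qquad z\in\mathbb D. \tag{2}$$

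Continuity at the origin is automatic if $(A,B)$ is controllable, since every small state $x$ is then reached from rest with supply $O(|x|^2)$.

The *available storage* [1] at $x$ is the supremum of $-\sum_{t<T}s(w_t)$ over all $T\ge0$ and all trajectories with $x_0=x$. It is nonnegative, and it satisfies (2) whenever it is finite. Hence a *quadratically bounded* storage function, $v\le c_0|x|^2$, exists exactly when all trajectories satisfy
$$\sum_{t=0}^{T-1}s(w_t)\ge-c_0|x_0|^2. \tag{3}$$

Let $\mathbb W_L$ be the set of *windows* $\omega=(w_0,\dots,w_L)$ generated by trajectories on $[0,L+1)$. Write $\omega^-=(w_0,\dots,w_{L-1})$ and $\omega^+=(w_1,\dots,w_L)$.

**Definition 2.** An *input–output storage function of memory $L$* for $s$ is a function $\psi$ with $\psi(0)=0$ such that
$$\psi(\omega^\pm)\ge0,\qquad \psi(\omega^+)-\psi(\omega^-)\le s(w_L),\qquad \omega\in\mathbb W_L. \tag{4}$$
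It is *quadratic* if $\psi$ is a quadratic form.

For quadratic $\psi$, this is the notion used for linear behaviors [6, Def. 3]. Nonnegativity is required only on the windows of the system, so the matrix of $\psi$ may be indefinite.

### B. Detectability and Linearization

Fix $G$ such that $A_G=A-GC$ is Schur. Along trajectories, $x_{t+1}=\tilde f(x_t,w_t)$, where
$$\tilde f(x,w)=f(x,u)+G(y-h(x,u))=A_Gx+B_Gw+O(|(x,w)|^2)$$
and $B_Gw=Gy+(B-GD)u$. The first lemma is an exponential form of input–output-to-state stability [21].

**Lemma 1.** There is $\lambda\in(0,1)$ such that all trajectories satisfy
$$|x_t|\le c\lambda^t|x_0|+c\sum_{j=0}^{t-1}\lambda^{t-j}|w_j|,\qquad \|z\|^2\le c\,(|x_0|^2+\|w\|^2). \tag{5}$$

*Proof.* Take a norm $|\cdot|_*$ in which $A_G$ is a strict contraction. There are $r>0$ and $\lambda_0\in(0,1)$ such that
$$|x_{t+1}|_*\le\lambda_0|x_t|_*+c|w_t|\quad\text{whenever }|x_t|_*\le r. \tag{6}$$
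For small $w_t$ this follows from the expansion of $\tilde f$. For other $w_t$ it follows from the boundedness of $\mathbb X$.

There are also $N_0$ and $\delta>0$ such that every trajectory on $[0,N_0)$ with $\sum|w_t|\le\delta$ has $|x_\tau|_*<r/2$ for some $\tau<N_0$. Otherwise a diagonal limit would give an infinite trajectory with $w\equiv0$ and $|x_t|_*\ge r/2$, contrary to Assumption 1(iii). Decrease $\delta$ so that $c\delta\le r/2$ for the constant in (6), and choose $N$ with $\lambda_0^{N-N_0}\le1/2$. We claim that
$$|x_N|_*\le\tfrac12|x_0|_*+c\sum_{t<N}|w_t|.$$
If the sum exceeds $\delta$, this follows from boundedness. Otherwise take the first $\tau$ as above. Then $|x_\tau|_*\le|x_0|_*$, and by induction (6) applies at every step from $\tau$ to $N$. This proves the claim.

Iterating the claim, with $|x_{t+1}|\le c(|x_t|+|w_t|)$ at intermediate times, gives the first estimate. Young's convolution inequality gives the second. ∎

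We will use the following elementary inequality, valid for any fixed quadratic form $\sigma$:
$$\sigma(a)\ge\sigma(b)-\epsilon|a|^2-(c/\epsilon)|a-b|^2,\qquad0<\epsilon\le1. \tag{7}$$
We also use *scaling*: a quadratic inequality such as (3), valid on all trajectories or on all those from rest, is inherited by the linearization. To see this, multiply the initial state and the inputs by $\tau$, divide the inequality by $\tau^2$, and let $\tau\to0$.

**Lemma 2.** Suppose that $\hat x_{t+1}=A\hat x_t+Bu_t+d_t$ and $y_t=C\hat x_t+Du_t+e_t$ on $[0,T)$. Then the linearization has a trajectory $(\bar x,\bar w)$ with $\bar x_0=\hat x_0$ and
$$\|\hat x-\bar x\|+\|w-\bar w\|\le c(\|d\|+\|e\|).$$

*Proof.* Choose $G'$ such that $A+BG'$ is Schur. Subtract the solution of $x'_{t+1}=(A+BG')x'_t+d_t$, $x'_0=0$, with $u'=G'x'$ and $y'=Cx'+Du'+e$. ∎

**Lemma 3.** Let $\sigma(x,w)$ be a quadratic form whose sum is nonnegative on every trajectory from rest. For each $\theta>0$, there are a positive definite quadratic form $q$ and $r>0$ such that, with $w=(h(z),u)$,
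$$q(f(z))-q(x)\le\sigma(x,w)+\theta|z|^2,\qquad |z|\le r.$$

*Proof.* Consider $x_{t+1}=Ax_t+Bu_t+d_t$ and $y_t=Cx_t+Du_t$ with $x_0=0$. By scaling, Lemma 2 and (7), there is $N$, independent of $T$, such that
$$\sum_{t<T}\Big(\sigma(x_t,w_t)+\tfrac\theta3|z_t|^2+N|d_t|^2\Big)$$
is a positive semidefinite form in $(u,d)$. For $T\ge1$, let $q_T(x)$ be its minimum subject to $x_T=x$. This constraint is feasible because $d$ is free.

Each $q_T$ is a positive semidefinite quadratic form. Prefixing a zero step shows that $q_{T+1}\le q_T$, so the limit $q_\infty$ is also such a form. Appending a step with $d=0$ gives
$$q_\infty(Ax+Bu)-q_\infty(x)\le\sigma(x,Cx+Du,u)+\tfrac\theta3|z|^2.$$
Obtain $q$ by adding a small positive multiple of $|x|^2$ to $q_\infty$. Replacing the linearization by $f$ and $h$ changes both sides by $O(|z|^3)$, which is absorbed for small $r$. ∎

### C. Quadratic Bound on the Available Storage

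**Lemma 4.** If the system is dissipative with respect to $s$, then for each $\epsilon>0$ the supply rate $s_\epsilon$ satisfies (3), with a constant depending on $\epsilon$.

*Proof.* By (5), it suffices to show, for each $\theta>0$, that
$$\Sigma:=\sum_{t<T}\big(s(w_t)+\theta|z_t|^2\big)\ge-c|x_0|^2 .$$
Take $q$ and $r$ from Lemma 3 with $\sigma=s$. Choose $\varrho>0$ such that $v(x)\le\theta r^2$ for $|x|\le\varrho$.

Let $|x_0|\le\varrho$. If all $|z_t|\le r$, then $\Sigma\ge-q(x_0)$. Otherwise $\Sigma\ge-v(x_0)+\theta r^2\ge0$.

For $|x_0|>\varrho$, it is enough to bound $\Sigma$ below by a constant. The part of the trajectory from its first visit to $\{|x|\le\varrho\}$ onward has just been treated. Before that visit, each term is at least $s(w_t)+\delta$, where $\delta=\theta\varrho^2$.

Suppose that the sums of $s+\delta$ tend to $-\infty$ along a sequence of trajectories. In each one, discard the part before the time at which the partial sum is largest. The remaining pieces have nonpositive partial sums, and their lengths tend to infinity. A diagonal limit is an infinite trajectory with $\sum_{t<T}s(w_t)\le-\delta T$ for all $T$. This contradicts $\sum_{t<T}s(w_t)\ge-v(x_0)$. ∎

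## III. DISSIPATIVITY AS A LINEAR INEQUALITY ON INPUT–OUTPUT WINDOWS

We now replace $|x_0|^2$ in (3) by the energy of recent inputs and outputs. A direct comparison of the two is impossible. For example, the zero-input signals of $x^+=x/2+u$, $y=x^2$ have energy of order $x_0^4$.

### A. Koopman Operator on the Observation Ideal

Let $\mathcal O$ be the ring of real analytic germs at $0\in\mathbb R^{d_x}$, and let $\mathfrak m$ be the ideal of germs vanishing at $0$. We use three classical facts.

- $\mathcal O$ is a Noetherian local ring [22]. Thus $\mathcal I/\mathfrak m\mathcal I$ is a finite-dimensional real vector space for every ideal $\mathcal I$.
- Elements of $\mathcal I$ whose classes form a basis of $\mathcal I/\mathfrak m\mathcal I$ generate $\mathcal I$ (Nakayama [23, Prop. 2.8]).
- $\mathcal I\cap\mathfrak m^k\subset\mathfrak m\mathcal I$ for all large $k$ (Artin–Rees [23, Cor. 10.10]).

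Put $F=\tilde f(\cdot,0)$ and $H=h(\cdot,0)$, and let $F^j$ denote the $j$-th iterate of $F$.

**Lemma 5.** There are an integer $\nu$, a vector $\eta$ whose entries are components of $H,H\circ F,\dots,H\circ F^{\nu-1}$, and analytic matrices $\Lambda,\Gamma$ such that, near the origin,
$$\eta(F(x))=\Lambda(x)\eta(x),\qquad H(x)=\Gamma(x)\eta(x), \tag{8}$$
and $\Lambda(0)$ is Schur.

*Proof.* Let $\mathcal I\subset\mathfrak m$ be generated by the components of all $H\circ F^j$, $j\ge0$. If $\mathcal I=0$, take $\eta$ empty. The Koopman operator $Kg=g\circ F$ is a ring homomorphism that maps $\mathcal I$ and $\mathfrak m$ into themselves. It therefore does the same for $\mathfrak m\mathcal I$ and $\mathfrak m^k$.

Among the generators, choose $\eta_1,\dots,\eta_p$ whose classes form a basis of $\mathcal I/\mathfrak m\mathcal I$. They generate $\mathcal I$, which gives (8). Modulo $\mathfrak m\mathcal I$ we have $K\eta_i=\sum_j\Lambda_{ij}(0)\eta_j$. Thus $\Lambda(0)$ has the eigenvalues of $K$ on $\mathcal I/\mathfrak m\mathcal I$.

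For large $k$, this space is a quotient of $\mathcal I/(\mathcal I\cap\mathfrak m^k)$, which embeds in $\mathfrak m/\mathfrak m^k$. Both maps commute with $K$. Hence every eigenvalue of $\Lambda(0)$ is an eigenvalue of $K$ on $\mathfrak m/\mathfrak m^k$.

In the basis of monomials of degrees $1,\dots,k-1$, that operator is block triangular. Its diagonal blocks are the maps $g\mapsto g(A_G\,\cdot)$ on homogeneous polynomials. Their eigenvalues are nonempty products of eigenvalues of $A_G$, and so lie in the open unit disk. ∎

Now drive the observer of the linearization with the signals of the nonlinear system:
$$\hat x_{t+1}=A_G\hat x_t+B_Gw_t,\quad \hat x_0=0,\qquad e_t=y_t-C\hat x_t-Du_t. \tag{9}$$
The next estimate contains no term in the initial state.

**Lemma 6.** There are $r_0>0$ and $\lambda\in(0,1)$ such that every trajectory on $[0,T)$ with $T\ge\nu$ and all $|z_t|\le r\le r_0$ satisfies
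$$|e_t|\le c\lambda^t\sum_{j<\nu}|w_j|+cr\sum_{j=0}^{t}\lambda^{t-j}|w_j|,\qquad t<T.$$
The constant $c$ does not depend on $r$.

*Proof.* Write $\Lambda_0=\Lambda(0)$, $\Gamma_0=\Gamma(0)$, $J=\mathrm D\eta(0)$ and $\eta_t=\eta(x_t)$. Differentiating (8) at the origin gives $JA_G=\Lambda_0J$ and $C=\Gamma_0J$. By the mean value theorem,
$$\eta(\tilde f(x_t,w_t))-\eta(F(x_t))=JB_Gw_t+O(r|w_t|),\qquad y_t-H(x_t)=Du_t+O(r|u_t|).$$
Combining these with (8), we obtain
$$\eta_{t+1}=\Lambda_0\eta_t+JB_Gw_t+d_t,\qquad y_t=\Gamma_0\eta_t+Du_t+d'_t,$$
where $|d_t|+|d'_t|\le cr(|\eta_t|+|w_t|)$.

Use a norm in which $\Lambda_0$ is a strict contraction. For small $r_0$, there is $\lambda_1\in(0,1)$ with $|\Lambda_0^t|\le c\lambda_1^t$ and
$$|\eta_t|\le c\lambda_1^t|\eta_0|+c\sum_{j<t}\lambda_1^{t-j}|w_j|.$$
The difference $\zeta_t=\eta_t-J\hat x_t$ satisfies $\zeta_0=\eta_0$, $\zeta_{t+1}=\Lambda_0\zeta_t+d_t$ and $e_t=\Gamma_0\zeta_t+d'_t$. Therefore
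$$|e_t|\le c(1+t)\lambda_1^t|\eta_0|+cr\sum_{j\le t}(1+t-j)\lambda_1^{t-j}|w_j|.$$
Any $\lambda\in(\lambda_1,1)$ absorbs the linear factors.

Finally, for $j<\nu$, local Lipschitz continuity gives $|F^j(x_0)-x_j|\le c\sum_{i<j}|w_i|$ and $|H(x_j)|\le c|w_j|$. Hence
$$|\eta_0|\le\sum_{j<\nu}|H(F^j(x_0))|\le c\sum_{j<\nu}|w_j|. \qquad ∎$$

### B. Quadratic Input–Output Storage Functions

**Lemma 7.** Suppose that (3) holds. There are $c_1,\epsilon_0>0$ and $\lambda\in(0,1)$ with the following property. For each $\epsilon\in(0,\epsilon_0]$, there is an integer $\ell\le c_1\log(1/\epsilon)$ such that every trajectory on $[-\ell,T)$, $T\ge0$, satisfies
$$c_1b_0+\sum_{t=0}^{T-1}s_\epsilon(w_t)\ge0,\qquad\text{where } b_t:=\sum_{j=1}^{\ell}\lambda^j|w_{t-j}|^2. \tag{10}$$

*Proof.* Take $\lambda$ large enough for Lemmas 1 and 6 and for $|A_G^t|\le c\lambda^t$. Let $r=a\epsilon$, where $a\in(0,1]$ is fixed below. Let $m$ be the least integer with $\lambda^m\le r^2$, and put $\ell=2m$. For small $\epsilon_0$, we have $r\le r_0$ and $m\ge\nu$.

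The constants $c$ and $c_2$ below do not depend on $a$ or $\epsilon$, and signal norms refer to $[0,T)$. By the Cauchy–Schwarz inequality, $\big(\sum_{j=1}^\ell\lambda^j|w_{-j}|\big)^2\le cb_0$.

*Small trajectories.* Suppose that $|z_t|\le r$ on $[-m,T)$. Start the observer (9) at time $-m$. Then
$$|\hat x_0|^2\le cb_0,\qquad \sum_{j<\nu}|w_{-m+j}|^2\le\lambda^{-m}b_0 .$$
For $t\ge0$, Lemma 6 gives
$$|e_t|\le c(\lambda^{m/2}+r)\lambda^t\sqrt{b_0}+cr\sum_{j=0}^t\lambda^{t-j}|w_j|.$$
Hence $\|e\|^2\le cr^2(b_0+\|w\|^2)$.

Since $\hat x_{t+1}=A\hat x_t+Bu_t+Ge_t$, Lemma 2 yields a linear trajectory from $\hat x_0$ with $\|w-\bar w\|\le c\|e\|$. Scaling (3) shows that $\sum s(\bar w_t)\ge-c_0|\hat x_0|^2$. By (7),
$$\sum_{t=0}^{T-1}s(w_t)\ge-cb_0-\frac\epsilon2\|w\|^2-\frac{c_2r^2}{\epsilon}\big(b_0+\|w\|^2\big).$$
Fixing $a$ with $c_2a^2\le1/2$ gives (10).

*Other trajectories.* Suppose that $|z_t|>r$ for some $t\in[-m,T)$. Apply (5) from time $-\ell$. Since $\mathbb X$ is bounded and $\lambda^m\le r^2$,
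$$r\le cr^2+c\max_{-\ell\le j<T}|w_j|.$$
For small $\epsilon_0$, some $j$ therefore satisfies $r\le c|w_j|$. Whether $j$ is negative or not,
$$\lambda^{2\ell}\le\lambda^\ell r^4\le cr^2\lambda^\ell|w_j|^2\le cr^2(b_0+\|w\|^2).$$
Another application of (5) gives
$$|x_0|^2\le c\lambda^{2\ell}+cb_0\le cb_0+cr^2\|w\|^2 .$$
Now (3) implies (10), provided that $\epsilon_0$ is small enough to make $c_0cr^2\le\epsilon$.

Since $a$ is fixed, $\ell=O(\log(1/\epsilon))$. ∎

**Theorem 1 (Storage function of finite memory).** Suppose that Assumption 1 holds and that $s$ has a quadratically bounded storage function. There is $c>0$ such that, for all $\epsilon\in(0,1]$ and $L\ge c/\epsilon$, the supply rate $s_\epsilon$ has an input–output storage function
$$\psi(w_{t-L},\dots,w_{t-1})=\sum_{k=1}^{L}\Big[\Big(1-\frac kN\Big)_+s(w_{t-k})+\beta_k|w_{t-k}|^2\Big] \tag{11}$$
with $N\le L$ and $0\le\beta_k\le2\epsilon$.

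*Proof.* A storage function remains valid when the margin or the memory is increased. It thus suffices to construct one for $s_{2\epsilon}$, with $\epsilon\le\epsilon_0$, memory $O(1/\epsilon)$ and $0\le\beta_k\le4\epsilon$.

By Lemma 7,
$$R(\tau,t):=c_1b_\tau+\sum_{j=\tau}^{t-1}s_\epsilon(w_j)\ge0,\qquad\tau\le t,$$
on every trajectory on $[\tau-\ell,t)$. Let $N$ be the least positive integer such that
$$\beta:=\frac{c_1\lambda}{N(1-\lambda)}\le\epsilon,$$
and define
$$V_t=\beta b_t+\frac1N\sum_{\tau=t-N+1}^{t}R(\tau,t).$$
This is a quadratic form in the last $N+\ell-1=O(1/\epsilon)$ samples, and it is nonnegative along trajectories. Collecting terms gives the form (11), with $0\le\beta_k\le\epsilon+2\beta\le3\epsilon$.

Since $R(\tau,t+1)=R(\tau,t)+s_\epsilon(w_t)$ and $R(t+1,t+1)=c_1b_{t+1}$,
$$V_{t+1}-V_t=s_\epsilon(w_t)+\Big(\beta+\frac{c_1}N\Big)b_{t+1}-\beta b_t-\frac1NR(t-N+1,t+1).$$
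The last term is nonpositive. Moreover, $b_{t+1}\le\lambda(b_t+|w_t|^2)$ and $(\beta+c_1/N)\lambda=\beta$. Hence
$$V_{t+1}-V_t\le s_\epsilon(w_t)+\beta|w_t|^2\le s_{2\epsilon}(w_t). \qquad ∎$$

### C. Kernel Quadratic Forms

We next return to functions of the state. The linear–radial space of [10] consists of the functions $\sum_kx_kg_k(x)$, where each $g_k$ belongs to a Sobolev space on $\mathbb X$. It contains all polynomials that vanish at the origin. With $\phi_x$ denoting its canonical feature, a *kernel quadratic form* is $v(x)=\langle\phi_x,P\phi_x\rangle$. The operator inequality in [10, Thm. 1] is (2) for such a $v$, with $P\succeq0$.

If $p$ is a polynomial and $M\succ0$, then $p(x)^2x^\top Mx$ is a kernel quadratic form. Its operator is
$$P=\sum_{k=1}^{d_x}g_k\times g_k,\qquad g_k(x)=p(x)(M^{1/2}x)_k,$$
which has rank at most $d_x$.

**Lemma 8.** Suppose that (3) holds. For each $\epsilon>0$, the supply rate $s_\epsilon$ has a storage function $p(x)^2x^\top Mx$, where $p$ is a polynomial and $M\succ0$.

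*Proof.* Write $\sigma(z)=s_\epsilon(h(z),u)$. By (3) and (5), there is $\theta>0$ such that the available storage $v_a$ for $\sigma-3\theta|z|^2$ satisfies $0\le v_a\le c|x|^2$. For each horizon, the supremum in its definition is upper semicontinuous in $x$, by compactness. Thus $v_a$ is Borel.

Lemma 3 gives $q(x)=x^\top Mx$, with $M\succ0$, and $r>0$ such that
$$q(f(z))-q(x)\le\sigma(z)-2\theta|z|^2,\qquad |z|\le r.$$

*Step 1: joining $q$ and $v_a$.* Put
$$\chi(\rho)=\min\{1,(1+N^{-1}\log(\rho/r))_+\},\qquad\chi(0)=0,$$
and $\tilde v(x)=q(x)+\chi(|x|)(v_a(x)-q(x))$. For fixed $z\ne0$, let $\bar v=q+\chi(|z|)(v_a-q)$. This is a convex combination of $q$ and $v_a$, equal to $v_a$ if $|z|\ge r$. Hence
$$\bar v(f(z))-\bar v(x)\le\sigma(z)-2\theta|z|^2 .$$
For $\xi\in\{x,f(z)\}$ we have $|\xi|\le c|z|$, and so
$$|\tilde v(\xi)-\bar v(\xi)|\le\frac cN|\xi|^2\Big|\log\frac{|\xi|}{|z|}\Big|\le\frac cN|z|^2,$$
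where the middle expression is read as zero if $\xi=0$. For large $N$, the function $\tilde v$ thus satisfies (2) with right-hand side $\sigma-\theta|z|^2$. Moreover, $\tilde v=g_0q$, where $g_0$ is bounded, Borel, nonnegative, and equal to $1$ near the origin.

*Step 2: making $g_0$ continuous.* Let $\mathbb K$ be the closure of the set of points
$$\Big(z,\frac{q(f(z))}{|z|^2},\frac{q(x)}{|z|^2},\frac{\sigma(z)}{|z|^2}\Big),\qquad z\in\mathbb D\setminus\{0\}.$$
It is compact. On $\mathbb K$, define
$$\Phi_g(z,a_1,a_2,a_3)=a_1g(f(z))-a_2g(x)-a_3 .$$
Step 1 gives $\Phi_{g_0}\le-\theta$ at points with $z\ne0$. The bound passes to points with $z=0$, because $g_0$ is constant near the origin.

Suppose that no continuous $g\ge0$ makes $\Phi_g$ strictly negative. Separate the convex set of these $\Phi_g$ from the open cone of strictly negative functions in $C(\mathbb K)$. This gives a probability measure $\pi$ with $\int\Phi_g\,d\pi\ge0$ for all continuous $g\ge0$.

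This integral has the form $\int g\,d\pi_1-\int g\,d\pi_2-\text{const}$, with finite Borel measures $\pi_1,\pi_2$ on $\mathbb X$. Approximating $g_0$ in $L^1(\pi_1+\pi_2)$ by continuous nonnegative functions gives $\int\Phi_{g_0}\,d\pi\ge0$, a contradiction.

Hence $\max_{\mathbb K}\Phi_g<0$ for some continuous $g\ge0$. Any polynomial $p$ uniformly close enough to $\sqrt g$ has $\Phi_{p^2}<0$, so $p^2q$ is a storage function. ∎

### D. Necessary and Sufficient Conditions

**Theorem 2 (Characterization of dissipativity).** Under Assumption 1, the following are equivalent for any quadratic supply rate $s$.

- (a) For every $\epsilon>0$, the system is dissipative with respect to $s_\epsilon$.
- (b) For every $\epsilon>0$, $s_\epsilon$ has a quadratic input–output storage function of finite memory.
- (c) For every $\epsilon>0$, $s_\epsilon$ has a storage function $p(x)^2x^\top Mx$ with $p$ a polynomial and $M\succ0$. Such a function is a kernel quadratic form of rank at most $d_x$.

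In (b), the function can be chosen in the span of the forms $s(w_{t-k})$ and $|w_{t-k}|^2$. Conversely, a quadratic input–output storage function for a supply rate implies dissipativity for that same supply rate.

*Proof.* Assume (a), and let $\epsilon\in(0,1]$. Lemma 4, applied to $s_{\epsilon/3}$, shows that $s_{2\epsilon/3}$ satisfies (3). Theorem 1 and Lemma 8, with margin $\epsilon/3$, then give (b) and (c). Clearly (c) implies (a).

It remains to prove the last assertion. Let a quadratic $\psi$ satisfy (4) for a supply rate $s$. If $T>L$, summing (4) gives
$$-\sum_{t<T}s(w_t)\le\psi(w_0,\dots,w_{L-1})-\sum_{t<L}s(w_t). \tag{12}$$
The available storage at $x$ is therefore at most the largest of finitely many quantities: the right side of (12), and the sums $-\sum_{t<T}s(w_t)$ with $0\le T\le L$, each maximized over trajectories from $x$. These are continuous functions on compact sets of trajectories, so the available storage is bounded.

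On trajectories from rest, all these quantities are nonpositive, as one sees by prefixing $L$ zero steps and summing (4). By compactness, the available storage vanishes at the origin and is continuous there. It is thus a storage function. ∎

In particular, if the system is dissipative with respect to $s-\epsilon|w|^2$ for some $\epsilon>0$, then both certificates exist for $s$ itself.

Define the $\ell^2$-gain $\gamma_*$ as the infimum of $\gamma\ge0$ for which the system is dissipative with respect to $\gamma^2|u|^2-|y|^2$. Define $\gamma_L$ in the same way, using quadratic input–output storage functions of memory $L$. The constraints defining $\gamma_L$ are linear in $(\gamma^2,\psi)$.

**Corollary 1.** Under Assumption 1, $\gamma_L\downarrow\gamma_*$. If $\gamma_*$ is attained with a quadratically bounded storage function, then $\gamma_L^2-\gamma_*^2=O(1/L)$.

*Proof.* For $\epsilon<1$, the relaxed supply rate equals
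$$(1-\epsilon)\Big(\frac{\gamma^2+\epsilon}{1-\epsilon}|u|^2-|y|^2\Big).$$
Apply Theorem 2 for the limit and Theorem 1 for the rate. ∎

## IV. ESTIMATION FROM INPUT–OUTPUT DATA AND GENERALIZATION ERROR

Let $\omega_1,\dots,\omega_n$ be independent noise-free windows, drawn from any distribution on $\mathbb W_L$. Let $\mathcal Q$ be a $d$-dimensional space of quadratic forms containing $s(w_{t-k})$ and $|w_{t-k}|^2$ for $1\le k\le L$. The smallest such space has $d\le2L$.

Put $\mu=\epsilon/(2L+2)$, and write $w_{i,L}$ for the last entry of $\omega_i$. The estimate $\hat\psi$ is the element of $\mathcal Q$ of least Frobenius norm such that, for all $i$,
$$\psi(\omega_i^\pm)\ge\mu|\omega_i^\pm|^2,\qquad s_\epsilon(w_{i,L})-\psi(\omega_i^+)+\psi(\omega_i^-)\ge\mu|\omega_i|^2. \tag{13}$$
This is a convex quadratic program. It uses neither a model nor state measurements.

**Theorem 3 (Generalization).** Suppose that Assumption 1 holds and that the system is dissipative with respect to $s$. For each $\epsilon\in(0,1]$, there is $L_0$ such that the following hold for $L\ge L_0$. If a storage function is quadratically bounded, one can take $L_0=O(1/\epsilon)$.

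- (i) The constraints (13) are feasible for every sample.
- (ii) Let $n>d$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the probability that $\hat\psi$ violates (13) on a new window is at most
$$\frac{d\log n+\log(1/\delta)}{n-d}.$$
- (iii) Suppose that the distribution has support $\mathbb W_L$. With probability at least $1-ce^{-c'n}$, the estimate $\hat\psi$ is an input–output storage function for $s_\epsilon$. The constants $c,c'>0$ depend on the system, $s$, the distribution, $L$ and $\epsilon$.

*Proof.* (i) Take a storage function in $\mathcal Q$ for $s_{\epsilon/2}$, given by Theorem 1 or 2, and add $\mu\sum_{k=1}^L(L+1-k)|w_{t-k}|^2$. The added term is at least $\mu|\omega^\pm|^2$ at $\omega^\pm$. Its increment on a window is
$$\mu(L+1)|w_L|^2-\mu|\omega|^2=\tfrac\epsilon2|w_L|^2-\mu|\omega|^2 .$$
The sum $\psi^*$ therefore satisfies (13) on all of $\mathbb W_L$.

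(ii) We use the scenario argument of [24]. By the optimality conditions, $\hat\psi$ is a nonnegative combination of the normals of active constraints. By Carathéodory's theorem, at most $d$ of them are needed. Thus $\hat\psi$ also solves the program for some $d$ of the $n$ windows.

Fix $d$ indices. The probability that their solution has violation probability above $\alpha$, and yet satisfies the constraints of all other windows, is at most $e^{-\alpha(n-d)}$. A union bound over at most $n^d$ index sets gives the claim.

(iii) The norm of $\hat\psi$ is at most that of $\psi^*$. Each constraint thus reads $\Phi(\xi)\ge\mu|\xi|^2$, where $\xi$ is $\omega^-$, $\omega^+$ or $\omega$, and $\Phi$ is a quadratic form whose norm is at most a deterministic constant $c_3$.

For each choice of $\xi$, cover the unit sphere by finitely many open sets of diameter at most $\mu/(2c_3)$. The windows with $\xi\ne0$ and $\xi/|\xi|$ in one such set form a relatively open subset of $\mathbb W_L$. Each nonempty subset of this kind has positive probability. Hence all of them contain a sample with probability at least $1-ce^{-c'n}$.

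Since $\Phi$ is $2c_3$-Lipschitz on the sphere, on this event $\Phi(\xi)\ge0$ for every window. This is (4) for $s_\epsilon$. ∎

**Remark 1.** In the quadratically bounded case, violation probability $\alpha$ is reached with $O(1/(\epsilon\alpha))$ windows, up to logarithmic factors. The state dimension enters only through the constant in $L_0$. Part (iii) covers all horizons and arbitrarily small signals, but its constants may be very large and are not computed from the data.

## V. CASE STUDIES

The following cases are solved analytically. They show where the results cannot be improved.

### A. Case 1: Optimality of the Memory

On $\mathbb D=[-1,1]^2$, consider
$$x^+=xu,\qquad y=(u,\;x(1-u^2)),\qquad s=u^2-|y|^2 .$$
Assumption 1 holds, and $v=x^2$ is a storage function.

For $\tau\in\{0,\dots,L\}$, start from $x_0=1$ and apply $u_t=1$, except that $u_\tau=0$. Then $w_t=(1,0,1)$ for $t\ne\tau$, and $w_\tau=(0,1,0)$. These $L+1$ windows are the cyclic shifts of one sequence. When their inequalities (4) for $s_\epsilon$ are added, all values of $\psi$ cancel, leaving
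$$(2L+1)\epsilon\ge1 .$$
This holds for *every* function $\psi$. Thus the order $1/\epsilon$ in Theorem 1 is optimal, and no finite memory works at zero margin. The same sum gives $\gamma_L^2\ge1+1/L$, while $\gamma_*=1$. The rate in Corollary 1 is therefore also sharp.

### B. Case 2: A Smooth System with No Input–Output Certificate

Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $(1/2,2)$, with $\chi(1)=1$. On $[-2,2]\times[-1,1]$, consider
$$x^+=\frac x2+u,\qquad y=\sum_{k\ge1}e^{-4^{k^2}}\chi(2^{k^2}x).$$
This system is $C^\infty$ and satisfies Assumption 1(ii)–(iii). Since $|y|\le|x|$, the function $v=2x^2$ is a storage function for $s=4u^2-y^2$.

With $x_0=1$ and $u\equiv0$, the output is nonzero exactly at the times $k^2$, $k\ge1$. For any $L$, some nonzero sample $y_t$ therefore has $L$ zero samples on each side. Summing (4) across it gives $0\le(\epsilon-1)y_t^2$. For $\epsilon<1$, there is thus no input–output storage function of any finite memory. Analyticity cannot be replaced by smoothness.

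### C. Case 3: The Two Detectability Conditions

First take $x^+=x^2(1-u^2)$, $y=2xu$ on $[-1,1]^2$. Only Assumption 1(iii) fails, and $v=4x^2$ is a storage function for $s=u^2-y^2$. The system can wait at $x=1$ with $w=0$, produce the single sample $w=(2,1)$, and then remain at rest. As in Case 2, no input–output storage function exists for $\epsilon<3/5$.

Next take $x^+=x-x^3+u$, $y=x^3$, with $\mathbb D$ defined by $|x|,|x^+|\le1/2$. Only the detectability of the linearization fails. For $v=x^4/2$, Taylor's theorem gives
$$v(x^+)-v(x)\le2y(u-y)+\tfrac34(u-y)^2\le u^2-y^2 .$$
As $x_0\to0$, the zero-input window divided by $x_0^3$ tends to the constant window with entries $(1,0)$. For quadratic $\psi$, (4) then gives $0\le\epsilon-1$. Hence statement (b) of Theorem 2 fails.

### D. Case 4: The Margin for State Storage Functions

On $[-2,2]\times[-1,1]$, take $x^+=u$, $y=(x,x^2)$ and $s=y_1^2-y_2^2$. Assumption 1 holds, and $(x^4-x^2)_+$ is a storage function.

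Setting $x=0$ in (2) shows that every storage function vanishes on $[-1,1]$. Setting $u=0$ shows that $v(x)\ge x^4-x^2$. Thus no storage function is differentiable at $x=1$, and the margin in Theorem 2(c) cannot be removed.

## VI. CONCLUSIONS

For the systems in Assumption 1 and quadratic supply rates, dissipativity is characterized, up to an arbitrarily small margin, by the quadratic difference forms of linear behavioral theory. Past inputs and outputs can thus replace both the state and the nonlinear lifting, even when they do not determine the state. With a quadratically bounded storage function, the required memory is of order $1/\epsilon$ in the worst case. When the state is measured, the kernel inequality of [10] is lossless in the same sense.

The estimation results assume independent, noise-free windows, and the sufficient memory involves a system-dependent constant. Treating measurement noise and bounding this constant from prior knowledge remain open. So does a characterization of the systems that have a kernel quadratic storage function at zero margin.
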